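# A short proof of the complementarity formulations for piecewise-affine functions in abs-normal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abs-normal form evaluates a piecewise-affine function by a triangular recursion of absolute values. Zhang and Khan showed that the roots of such a function are always described by a mixed linear complementarity problem (MLCP), and by a linear complementarity problem (LCP) when a certain matrix is nonsingular. We prove their theorem in full by one invertible affine substitution, which turns the MLCP into the recursion itself. No variable is split into positive and negative parts, and no separate converse is needed. The substitution remains valid where complementarity fails, and so also yields an error bound. Short proofs of Zhang and Khan's minimization formulation and of their test for the existence of a minimum follow, the latter without horizon functions.

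## 1 Introduction

Piecewise-affine functions describe switched circuits and ReLU networks, and serve as local models of nonsmooth functions in algorithmic differentiation [3]. Griewank et al. [4] represent them in *abs-normal form*, and reduce root-finding to a complementarity problem when the coefficient matrix of the smooth part is square and nonsingular.

Zhang and Khan [9, Theorem 3.1] removed both restrictions. Their proof, the only one of this theorem known to us, splits the switching vector $z$ into its positive and negative parts. It eliminates the positive part to obtain an MLCP solution from a root, then reconstructs $z$ and reverses the calculation to obtain a root from an MLCP solution. The same two-way argument appears in recent work on absolute value equations [8, Proposition 3.1].

We use $|z|$ as the unknown instead. For each fixed input, this unknown is related to the MLCP variable by an affine bijection of the whole space, so it suffices to rewrite the MLCP once. The original proof is already elementary; what is saved is the splitting, the reconstruction, and the second pass through the algebra. All of the formulations below are Zhang and Khan's, and none of their results is assumed.

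The ingredients have close precedents. Mangasarian [6, Lemma 2.1] rewrites the LCP with data $(M,q)$ as $(M+I)w+q=|(M-I)w+q|$; see [5] for a survey of such reformulations. Our proof uses this identity and takes its left-hand side as the new variable. Griewank et al. [4, Section 2] observe that a Möbius transform of the coefficient matrix converts the triangular case of van Bokhoven's complementarity model [2] into an abs-normal form. Aydinoglu et al. [1, Lemma 2] take the outputs of a ReLU network's activations as unknowns, and identify them by forward substitution. Our contribution is to combine these ideas into a direct proof of Zhang and Khan's theorem.

Section 2 fixes notation and recalls the abs-normal form. Section 3 proves the root-finding theorem, and Section 4 derives the optimization results.

## 2 Preliminaries

### 2.1 Notation

Absolute values, minima, and inequalities act entrywise on vectors and matrices. We write $0\le p\perp q\ge0$ when $p\ge0$, $q\ge0$, and $p^{\mathrm T}q=0$; equivalently, when $\min(p,q)=0$. Since $2\min(p,q)=p+q-|q-p|$,

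$$
0\le p\perp q\ge 0\quad\Longleftrightarrow\quad p+q=|q-p|. \tag{2.1}
$$

### 2.2 Abs-normal forms

**Definition 2.1** (from [4]). An *abs-normal form* of $f:\mathbb R^n\to\mathbb R^m$ is a representation

$$
z=c+Zx+L|z|,\qquad f(x)=b+Jx+Y|z|, \tag{2.2}
$$

in which $c\in\mathbb R^s$, $b\in\mathbb R^m$, $Z\in\mathbb R^{s\times n}$, $J\in\mathbb R^{m\times n}$, $Y\in\mathbb R^{m\times s}$, and $L\in\mathbb R^{s\times s}$ is strictly lower triangular.

The first equation computes $z_1,\dots,z_s$ in turn from $x$. We denote the result by $z(x)$.

**Example 1.** For $f(x)=\bigl||x|-1\bigr|-2$, take $z_1=x$ and $z_2=|z_1|-1$. Then $b=-2$, $J=0$, and

$$
c=\begin{bmatrix}0\\-1\end{bmatrix},\quad
Z=\begin{bmatrix}1\\0\end{bmatrix},\quad
L=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
Y=\begin{bmatrix}0&1\end{bmatrix}.
$$

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R^m$ is given by (2.2).

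## 3 Root-finding formulations

The formulations use the following coefficients, which exist because $I-L$ is triangular with unit diagonal.

**Definition 3.1** (from [9]). Given the data in (2.2), set

$$
\begin{aligned}
\tilde c&:=(I-L)^{-1}c, &\tilde Z&:=(I-L)^{-1}Z, &\tilde L&:=(I-L)^{-1}(I+L),\\
\tilde b&:=b+Y\tilde c, &\tilde J&:=J+Y\tilde Z, &\tilde Y&:=Y(I+\tilde L).
\end{aligned}
$$

When $\tilde J$ is square and nonsingular, also set $\check c:=\tilde c-\tilde Z\tilde J^{-1}\tilde b$ and $\check S:=\tilde L-\tilde Z\tilde J^{-1}\tilde Y$.

**Theorem 3.1** (Zhang and Khan [9, Theorem 3.1]). *Under Assumption 2.1, a point $x$ is a root of $f$ if and only if some $w\in\mathbb R^s$ satisfies the MLCP*

$$
0=\tilde b+\tilde Jx+\tilde Yw, \tag{3.1a}
$$

$$
0\le w\perp\tilde c+\tilde Zx+\tilde Lw\ge0. \tag{3.1b}
$$

*When $m=n$ and $\tilde J$ is nonsingular, $x$ is a root if and only if $\tilde Jx=-\tilde b-\tilde Yw$ for some solution $w$ of the LCP*

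$$
0\le w\perp\check c+\check Sw\ge0. \tag{3.2}
$$

*Proof.* Fix $x$, and change variables by the bijection $w\mapsto v$ of $\mathbb R^s$ given by

$$
(I-L)v=c+Zx+2w. \tag{3.3}
$$

Since $I+\tilde L=2(I-L)^{-1}$, we have $v=\tilde c+\tilde Zx+(I+\tilde L)w$. So the right-hand side of (3.1a) is $b+Jx+Yv$, and (3.1b) reads $0\le w\perp v-w\ge0$. By (2.1) and (3.3), this last condition is equivalent to

$$
v=|v-2w|=|c+Zx+Lv|.
$$

As $L$ is strictly lower triangular, this is, row by row, the recursion that computes $|z(x)|$ in (2.2). Thus (3.1b) holds exactly when $v=|z(x)|$, and (3.1a) then reads $0=f(x)$. This proves the first claim.

For the second, Definition 3.1 gives

$$
\check c+\check Sw=(\tilde c+\tilde Zx+\tilde Lw)-\tilde Z\tilde J^{-1}(\tilde b+\tilde Jx+\tilde Yw),
$$

so (3.1b) and (3.2) are the same condition whenever (3.1a) holds. ∎

For instance, the MLCP for Example 1 is

$$
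0=-3+x+2w_1+2w_2,\qquad
0\le\begin{bmatrix}w_1\\w_2\end{bmatrix}\perp
\begin{bmatrix}x+w_1\\-1+x+2w_1+w_2\end{bmatrix}\ge0.
$$

In the variables $v_1=x+2w_1$ and $v_2=-1+x+2w_1+2w_2$, it becomes

$$
0=v_2-2,\qquad v_1=|x|,\qquad v_2=|v_1-1|,
$$

which is the equation $f(x)=0$, written one absolute value at a time.

To see why the choice of variable matters, write $u:=\tilde c+\tilde Zx+\tilde Lw$. The proof in [9] passes from $w$ to the difference $z=u-w$. The linear part of this map is $\tilde L-I$, which is strictly lower triangular and hence singular. The map can therefore be inverted only after complementarity is imposed, by the nonlinear formula $w=\max(0,-z)$. The sum $v=u+w$ has the linear part $\tilde L+I$, which is always invertible.

The proof identified both lines of the MLCP at every $x$, whether or not $x$ is a root. We record this for later use; it is also noted in the proof of [9, Theorem 4.1].

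**Corollary 3.1.** *Under Assumption 2.1, for each $x\in\mathbb R^n$, exactly one $w$ satisfies (3.1b). For this $w$, $f(x)=\tilde b+\tilde Jx+\tilde Yw$.*

Because (3.3) does not presuppose complementarity, it also measures the effect of violating (3.1b).

**Corollary 3.2.** *Under Assumption 2.1, let $K:=2|Y|(I-|L|)^{-1}$. For all $x\in\mathbb R^n$ and $w\in\mathbb R^s$,*

$$
\bigl|f(x)-(\tilde b+\tilde Jx+\tilde Yw)\bigr|\le K|r|,
\qquad\text{where } r:=\min(w,\ \tilde c+\tilde Zx+\tilde Lw).
$$

*Proof.* Define $v$ by (3.3), and put $z:=z(x)$ and $d:=v-|z|$. The left-hand side above is $|Yd|$. Also,

$$
2r=v-|v-2w|=v-|c+Zx+Lv|=d+|z|-|z+Ld|,
$$

so $(I-|L|)|d|\le2|r|$ by the triangle inequality. The matrix $(I-|L|)^{-1}=\sum_{k=0}^{s-1}|L|^k$ is nonnegative, and hence $|Yd|\le|Y||d|\le K|r|$. ∎

## 4 Optimization formulations

The two corollaries above also shorten the treatment of scalar-valued functions in [9].

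### 4.1 Minimization

Minimizing $f$ amounts to solving a linear program with complementarity constraints (LPCC).

**Theorem 4.1** (Zhang and Khan [9, Theorem 4.1]). *Under Assumption 2.1 with $m=1$, a point $x^*$ minimizes $f$ globally if and only if, for some $w^*$, the pair $(x^*,w^*)$ solves the LPCC*

$$
\min_{x,w}\ \tilde b+\tilde Jx+\tilde Yw
\quad\text{subject to}\quad
0\le w\perp\tilde c+\tilde Zx+\tilde Lw\ge0. \tag{4.1}
$$

*Proof.* By Corollary 3.1, the map $(x,w)\mapsto x$ is a bijection from the feasible set onto $\mathbb R^n$, and the objective value at a feasible pair $(x,w)$ is $f(x)$. ∎

### 4.2 Existence of minima

Zhang and Khan obtain the next result from three lemmas on horizon functions. Corollary 3.2 lets us bypass these. The only outside result needed is that an affine function bounded below on a nonempty polyhedron attains its infimum there [7, Section 27].

**Corollary 4.1** (Zhang and Khan [9, Corollary 4.2]). *Under Assumption 2.1 with $m=1$, $f$ attains a global minimum if and only if no pair $(\xi,\omega)$ satisfies*

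$$
0=1+\tilde J\xi+\tilde Y\omega,\qquad
0\le\omega\perp\tilde Z\xi+\tilde L\omega\ge0. \tag{4.2}
$$

*Proof.* Let $C$ be the set of pairs satisfying the complementarity condition in (4.2), and let $\ell(\xi,\omega):=\tilde J\xi+\tilde Y\omega$. Corollary 3.1, applied with $c$ replaced by $0$, shows that every $\xi\in\mathbb R^n$ occurs in a pair in $C$. On $C$ we have $\min(\omega,\tilde Z\xi+\tilde L\omega)=0$, so $|\min(\omega,\tilde c+\tilde Z\xi+\tilde L\omega)|\le|\tilde c|$. Corollary 3.2 now gives

$$
|f(\xi)-\ell(\xi,\omega)|\le|\tilde b|+K|\tilde c|
\qquad\text{for all }(\xi,\omega)\in C.
$$

Hence $f$ is bounded below if and only if $\ell$ is bounded below on $C$. Since $\ell$ is linear and $C$ is closed under positive scaling, this holds if and only if $\ell$ never equals $-1$ on $C$, that is, if and only if (4.2) has no solution.

It remains to show that $f$ attains its infimum when it is bounded below. The feasible set of (4.1) is a union of $2^s$ polyhedra, obtained by choosing which member of each complementary pair must vanish. By Corollary 3.1, this union is nonempty and the objective is bounded below on it. The objective therefore attains a minimum on each nonempty polyhedron. The best of these minimizers solves (4.1), and Theorem 4.1 yields a minimizer of $f$. ∎

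For Example 1, the substitution (3.3) with $c=0$ turns (4.2) into $0=1+v_2$, $v_1=|\xi|$, $v_2=|v_1|$. This system has no solution, and indeed $f$ attains its minimum value $-2$ at $x=\pm1$.

## 5 Conclusion

Zhang and Khan's MLCP is the recursion for $|z|$, together with the equation $f(x)=0$, in different affine coordinates. Their root-finding and minimization theorems can both be read off from this change of variables. Applying it to points that violate complementarity gives an error bound for approximate MLCP solutions, and from that bound follows their test for the existence of a minimum.
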